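# Online Robust PCA Approaches the Batch Optimum at a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## 1 Algorithm solving Problem (1.2)

For samples $Z=[\mathbf z_1,\dots,\mathbf z_n]\in\mathbb R^{p\times n}$, batch robust PCA computes

$$\mathrm{OPT}(Z)=\min_{X,E}\ \tfrac12\|Z-X-E\|_F^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1. \tag{1.1}$$

The OR-PCA method of Feng et al. (2013) fixes a coefficient $\mathbf r_t$ and an error $\mathbf e_t$ when $\mathbf z_t$ arrives. Only the basis $L$ is revised later. Once these choices are made, the best attainable cost is

$$G_n=\min_L\ \sum_{t=1}^n\Big(\tfrac12\|\mathbf z_t-L\mathbf r_t-\mathbf e_t\|_2^2+\tfrac{\lambda_1}2\|\mathbf r_t\|_2^2+\lambda_2\|\mathbf e_t\|_1\Big)+\tfrac{\lambda_1}2\|L\|_F^2, \tag{1.2}$$

which is $n$ times the minimum of their surrogate $g_n$. By Lemma 3, $G_n\ge\mathrm{OPT}$.

An *online method* is any rule that chooses $(\mathbf r_t,\mathbf e_t)$ from $\mathbf z_1,\dots,\mathbf z_t$. It may be randomized and may know $n$. Coefficient vectors may have any length, and shorter ones are padded with zeros.

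Feng et al. (2013) argue that on i.i.d. samples the online and batch solutions meet in the limit. We ask how many samples this takes for the best online method. Let $\rho$ be the infimum of the ratios for which some online method satisfies $\mathbb E\,G_n\le\rho\,\mathbb E\,\mathrm{OPT}$ under every sample distribution. For the usual weight $\lambda_2/\lambda_1=1/\sqrt{\max(p,n)}$ of Candès et al. (2011), we prove that

$$\boxed{\ \rho=1+\Theta\big(\min(1,p/n)^{1/3}\big)\ }$$

for all $p\ge2$ and all $n$ above an absolute constant (Theorems 2 and 3).

Thus, for small $\varepsilon$, it takes $\Theta(p/\varepsilon^3)$ samples to come within a factor $1+\varepsilon$ of the batch optimum. There is no logarithmic factor, and no assumption of boundedness, incoherence or low rank. The basis alone can be learned at the faster rate $\sqrt{p/n}$ (Theorem 1), so the cube root is the cost of committing while learning. If $n$ is unknown, the ratio is still bounded by an absolute constant in every dimension (Theorem 4).

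**Conventions.** Dividing $Z$ and $\lambda_2$ by $\lambda_1$, and replacing $\lambda_1$ by $1$, divides both costs by $\lambda_1^2$. We therefore take $\lambda_1=1$ and write

$$\lambda\triangleq\lambda_2/\lambda_1,\qquad\kappa\triangleq\min(1,p\lambda^2).$$

The usual weight gives $\kappa=\min(1,p/n)$.

We prove the upper bounds for *random order*, where $Z$ is arbitrary and its columns arrive in a uniformly random permutation. Conditioning on the unordered sample then gives the i.i.d. statements.

Let $h(\mathbf w)=\min_{\mathbf e}\frac12\|\mathbf w-\mathbf e\|_2^2+\lambda\|\mathbf e\|_1$ be the Huber function. The minimum is attained at the soft threshold $\mathcal S_\lambda[\mathbf w]$. For $S=LL^T$ and $\tau>0$, define

$$\ell_\tau(\mathbf z,S)\triangleq\min_{\mathbf r,\mathbf y}\ h(\mathbf z-L\mathbf r-\mathbf y)+\tfrac12\|\mathbf r\|_2^2+\tau\|\mathbf y\|_2. \tag{1.3}$$

Lemma 1 shows that this depends on $L$ only through $S$. Forcing $\mathbf y=\mathbf 0$ gives the loss $\ell=\ell_\infty$ of Feng et al. (2013).

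The basis is learned by averaging batch solutions over random halves of the past. This is bagging (Breiman, 1996; Bühlmann & Yu, 2002), applied to $LL^T$.

---

**Algorithm 1.1** Averaged Basis

**Input:** samples $\mathbf z_1,\dots,\mathbf z_{N-1}$, horizon $n\ge N$.

1. If $\kappa n<1$, return $0$. Otherwise set $\gamma\leftarrow N/(2n)$.
2. Draw $4N^2$ independent, uniformly random subsets $A$ of the samples.
3. For each $A$, let $X_A$ be the minimizer of least Frobenius norm of $\sum_{i\in A}h(\mathbf z_i-\mathbf x_i)+\sqrt\gamma\,\|X\|_*$. Set $S_A\leftarrow(X_AX_A^T/\gamma)^{1/2}$, with $S_\emptyset=0$.

**Return** the average $\hat S$ of the matrices $S_A$.

---

The online method retrains at powers of two, as Agrawal et al. (2014) do for linear programs. Each earlier basis is kept with a fixed weight.

---

**Algorithm 1.2** Online Decomposition

**Input:** horizon $n$, training length $M=2^J\le n$.

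Start with an empty basis $L$, and set $w_j\leftarrow2^{3j/4}/\sum_{i=0}^J2^{3i/4}$ for $0\le j\le J$.

**for** $t=1,\dots,n$ **do**

1. If $t=2^j\le M$, compute $\hat S_j$ from $\mathbf z_1,\dots,\mathbf z_{t-1}$ by Algorithm 1.1, and set $L\leftarrow[L,(w_j\hat S_j)^{1/2}]$.
2. Find a minimizer $(\mathbf r_t,\mathbf y_t)$ of (1.3) for $\mathbf z_t$, with $\tau=1$. Set $\mathbf e_t\leftarrow\mathcal S_\lambda[\mathbf z_t-L\mathbf r_t-\mathbf y_t]$.
3. If $\mathbf y_t\ne\mathbf 0$, extend $\mathbf r_t$ by the entry $\|\mathbf y_t\|_2^{1/2}$, in a coordinate used by no other sample.

**end for**

---

If $p\lambda^2\le1$, as with the usual weight, then $h$ is $1$-Lipschitz and we may take $\mathbf y_t=\mathbf 0$. Step 2 is then exactly the data projection of OR-PCA.

## 2 Proof of Lemma 1

**Lemma 1** [Properties of the loss] Let $c_{\mathbf z}(\mathbf u)=\langle\mathbf u,\mathbf z\rangle-\frac12\|\mathbf u\|_2^2$ and $\mathcal U_\tau=\{\mathbf u:\|\mathbf u\|_\infty\le\lambda,\ \|\mathbf u\|_2\le\tau\}$.

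1) For $0<\tau\le\infty$,
$$\ell_\tau(\mathbf z,S)=\max_{\mathbf u\in\mathcal U_\tau}\ c_{\mathbf z}(\mathbf u)-\tfrac12\mathbf u^TS\mathbf u, \tag{2.1}$$
and the maximizer satisfies $0\le c_{\mathbf z}(\mathbf u)\le2\ell_\tau(\mathbf z,S)$.

2) For $0<w\le1$ and $0<\tau\le\sqrt\kappa$,
$$\ell(\mathbf z,wS)\le\frac{\ell(\mathbf z,S)}w,\qquad\ell_1(\mathbf z,wS)\le\max\Big(\frac1w,\frac{\sqrt\kappa}\tau\Big)\ell_\tau(\mathbf z,S).$$

3) For any $\gamma>0$, the matrix $S_A$ minimizes $\sum_{i\in A}\ell(\mathbf z_i,S)+\frac\gamma2\operatorname{Tr}S$ over $S\succeq0$. The minimum equals that of the problem defining $X_A$.

*Proof.*

**Proof of the first claim**

Substitute $h(\mathbf w)=\max_{\|\mathbf u\|_\infty\le\lambda}\langle\mathbf u,\mathbf w\rangle-\frac12\|\mathbf u\|_2^2$ into (1.3), and exchange the minimum and maximum by Lemma 4. Minimizing over $\mathbf r$ gives $-\frac12\mathbf u^TS\mathbf u$. Minimizing over $\mathbf y$ gives $0$ if $\|\mathbf u\|_2\le\tau$, and $-\infty$ otherwise. This proves (2.1).

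Let $\mathbf u$ be the maximizer. Since $\theta\mathbf u$ is feasible for $\theta\in[0,1]$, the derivative in $\theta$ at $1$ is nonnegative:

$$\langle\mathbf u,\mathbf z\rangle\ge\|\mathbf u\|_2^2+\mathbf u^TS\mathbf u.$$

Hence $c_{\mathbf z}(\mathbf u)\ge\mathbf u^TS\mathbf u\ge0$, and so $\ell_\tau(\mathbf z,S)\ge c_{\mathbf z}(\mathbf u)/2$.

**Proof of the second claim**

Replacing $(L,\mathbf r)$ by $(\sqrt wL,\mathbf r/\sqrt w)$ preserves $L\mathbf r$ and divides $\|\mathbf r\|_2^2$ by $w$. This gives the first inequality. Since $\mathcal U_1=\mathcal U_{\sqrt\kappa}$, we have $\ell_1=\ell_{\sqrt\kappa}$. The same replacement, with $\mathbf y$ unchanged, then gives the second.

**Proof of the third claim**

For any basis $L$ and coefficient matrix $R$, Lemma 3 gives

$$\tfrac\gamma2\|L\|_F^2+\tfrac12\|R\|_F^2\ge\sqrt\gamma\,\|LR^T\|_*.$$

Thus the minimum over $S$ is at least the minimum over $X$. Given the SVD $X_A=U\Sigma V^T$, equality holds for $L=\gamma^{-1/4}U\Sigma^{1/2}$ and $R=\gamma^{1/4}V\Sigma^{1/2}$. These satisfy $LR^T=X_A$ and $LL^T=S_A$. $\square$

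By (2.1), $0\le\ell_\tau\le\ell$. Also $\ell_\tau(\mathbf z,\cdot)$ is convex, nonincreasing in the semidefinite order, and $\frac{\tau^2}2$-Lipschitz in Frobenius norm. The third claim with $\gamma=1$ provides $S^*\succeq0$ such that

$$\mathrm{OPT}=\sum_{i=1}^n\ell(\mathbf z_i,S^*)+\tfrac12\operatorname{Tr}S^*. \tag{2.2}$$

## 3 Proof of Lemma 2

A Rademacher average of linear functions of $S$ is controlled by the top eigenvalue of a random matrix, which can cost a factor $\sqrt{\log p}$. Truncating the functions at zero gives a bound without this factor. The Gaussian step below comes from the proof of the little Grothendieck theorem. Related arguments are used for column selection; see Tropp (2009).

**Lemma 2** [Dimension-free Rademacher bound] Let $\|\mathbf u_i\|_2\le\tau$ and $c_i\ge0$ for $1\le i\le N$, and let $\sigma_i$ be independent uniform signs. Then

$$\mathbb E\sup_{S\succeq0,\ \operatorname{Tr}S\le B}\ \sum_i\sigma_i\big[c_i-\tfrac12\mathbf u_i^TS\mathbf u_i\big]^+\le\tau\Big(\pi B\sum_ic_i\Big)^{1/2}.$$

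*Proof.* The function $q\mapsto[c_i-q^2/2]^+$ is Lipschitz with constant $b_i=\sqrt{2c_i}$. By Lemma 5, the left side is at most

$$\mathbb E\sup_S\sum_i\sigma_ib_i\sqrt{\mathbf u_i^TS\mathbf u_i}.$$

Define $H(\sigma)=\sup_{\|\mathbf a\|_2\le1}\sum_i\sigma_ib_i|\langle\mathbf u_i,\mathbf a\rangle|\ge0$. For a standard Gaussian vector $\mathbf g$ and every feasible $S$,

$$\sum_i\sigma_ib_i\sqrt{\mathbf u_i^TS\mathbf u_i}=\sqrt{\frac\pi2}\ \mathbb E_{\mathbf g}\sum_i\sigma_ib_i|\langle\mathbf u_i,S^{1/2}\mathbf g\rangle|\le\sqrt{\frac{\pi B}2}\,H(\sigma).$$

Here we used homogeneity and $\mathbb E\|S^{1/2}\mathbf g\|_2\le\sqrt B$. A second application of Lemma 5 removes the absolute values:

$$\mathbb E\,H(\sigma)\le\mathbb E\Big\|\sum_i\sigma_ib_i\mathbf u_i\Big\|_2\le\tau\Big(2\sum_ic_i\Big)^{1/2}.$$

Combining the last two displays proves the lemma. $\square$

## 4 Proof of Theorem 1

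**Theorem 1** [Loss of the averaged basis on unseen samples] Let the columns of any $Z$ arrive in random order, and let $1\le N\le t\le n$. Define

$$\tau=\min\big(\sqrt\kappa,\sqrt{N/n}\big),\qquad\delta=\tau\sqrt{n/N}=\min\big(1,\sqrt{\kappa n/N}\big).$$

Then the output $\hat S$ of Algorithm 1.1 satisfies

$$\mathbb E\Big[n\,\ell_\tau(\mathbf z_t,\hat S)+\tfrac12\operatorname{Tr}\hat S\Big]\le(1+12\delta)^2\,\mathrm{OPT}.$$

The purpose of averaging is that each held-out sample has a single dual vector in (2.1), common to all subsets. Lemma 2 then applies with these vectors fixed.

*Proof.* Suppose first that $\kappa n<1$. The matrix with columns $\nabla h(\mathbf z_i)$ has spectral norm at most $\lambda\sqrt{pn}<1$, so $X=0$ is optimal in (1.1). Then $\mathrm{OPT}=\sum_ih(\mathbf z_i)$, and the claim holds for $\hat S=0$. From now on let $\kappa n\ge1$, so that $\delta\ge1/\sqrt N$.

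Condition on the unordered set $T$ of the $N$ columns in positions $1,\dots,N-1,t$. The column in position $t$ is uniform in $T$. For $i\in T$, let $\hat S_i$ be the output of Algorithm 1.1 on $T\setminus\{i\}$. Its distribution does not depend on the order of these columns. The quantity to be bounded therefore equals

$$\frac nN\,\mathbb E\sum_{i\in T}\Big(\ell_\tau(\mathbf z_i,\hat S_i)+\frac1{2n}\operatorname{Tr}\hat S_i\Big). \tag{4.1}$$

Define $W\triangleq\sum_{i\in T}\ell(\mathbf z_i,S^*)+\gamma\operatorname{Tr}S^*$. By (2.2), $\mathbb E\,W=\frac Nn\mathrm{OPT}$. It thus suffices to show that, for fixed $T$, the expected sum in (4.1) is at most $(1+12\delta)^2W$.

**The training cost**

Let $A$ be a uniformly random subset of $T$, and put

$$V_A\triangleq\sum_{i\in A}\ell(\mathbf z_i,S_A)+\tfrac\gamma2\operatorname{Tr}S_A.$$

By Lemma 1, replacing $S_A$ by $S^*$ cannot decrease this expression. Hence $V_A\le W$ for every $A$, and

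$$\mathbb E_AV_A\le W/2,\qquad\operatorname{Tr}S_A\le B\triangleq4nW/N. \tag{4.2}$$

**The exact average**

Let $\bar S_i=\mathbb E[S_A\mid i\notin A]$, and define

$$P\triangleq\sum_{i\in T}\ell_\tau(\mathbf z_i,\bar S_i),\qquad Q\triangleq\frac1{2n}\sum_{i\in T}\operatorname{Tr}\bar S_i.$$

Let $\mathbf u_i$ be the maximizer in (2.1) for $(\mathbf z_i,\bar S_i)$, and set

$$c_i=c_{\mathbf z_i}(\mathbf u_i),\qquad\varphi_i(S)=\big[c_i-\tfrac12\mathbf u_i^TS\mathbf u_i\big]^+.$$

These objects depend on $T$ but not on $A$. Each $\varphi_i$ is convex, and Lemma 1 gives

$$\varphi_i\le\ell(\mathbf z_i,\cdot),\qquad\varphi_i(\bar S_i)=\ell_\tau(\mathbf z_i,\bar S_i),\qquad\sum_ic_i\le2P.$$

Put $\sigma_i=1$ if $i\notin A$ and $\sigma_i=-1$ otherwise. These are independent uniform signs. By Jensen's inequality,

$$\ell_\tau(\mathbf z_i,\bar S_i)\le\mathbb E[\varphi_i(S_A)\mid i\notin A]=\mathbb E[\varphi_i(S_A)\mid i\in A]+2\,\mathbb E[\sigma_i\varphi_i(S_A)].$$

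Summing over $i$ and applying Lemma 2, we obtain

$$P\le2\,\mathbb E\sum_{i\in A}\ell(\mathbf z_i,S_A)+2\tau\sqrt{2\pi BP}. \tag{4.3}$$

The last term equals $\delta\sqrt{32\pi WP}$.

For the traces, we use $\mathbb E[\sum_i\sigma_i]^+\le\sqrt N/2$ to get

$$Q=\frac1{2n}\mathbb E\Big[\sum_i(1+\sigma_i)\operatorname{Tr}S_A\Big]\le\gamma\,\mathbb E\operatorname{Tr}S_A+\frac W{\sqrt N}. \tag{4.4}$$

Adding (4.3) and (4.4), and using (4.2), gives

$$P+Q\le(1+\delta)W+\delta\sqrt{32\pi W(P+Q)}.$$

For nonnegative numbers, $x^2\le a+bx$ implies $x\le\sqrt a+b$. Since $\sqrt{1+\delta}+\sqrt{32\pi}\,\delta\le1+11\delta$, we conclude that

$$P+Q\le(1+11\delta)^2W.$$

**The finite average**

The matrix $\hat S_i$ averages $4N^2$ independent matrices with mean $\bar S_i$ and Frobenius norm at most $B$. Thus $\mathbb E\operatorname{Tr}\hat S_i=\operatorname{Tr}\bar S_i$ and $\mathbb E\|\hat S_i-\bar S_i\|_F\le B/(2N)$. By the Lipschitz property, replacing every $\bar S_i$ by $\hat S_i$ adds at most

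$$N\cdot\frac{\tau^2}2\cdot\frac B{2N}=\delta^2W$$

in expectation. Finally, $(1+11\delta)^2+\delta^2\le(1+12\delta)^2$. $\square$

## 5 Proof of Theorem 2

**Theorem 2** [Upper bound for the surrogate] There is an absolute constant $C$ with the following property. For all $p,n,\lambda$ and every $Z$ presented in random order, Algorithm 1.2 satisfies

$$\mathbb E\,G_n\le\Big(1+C\frac Mn+C\sqrt{\frac{\kappa n}M}\Big)\mathrm{OPT}.$$

If $\kappa n\ge1$ and $M$ is the largest power of two not exceeding $\kappa^{1/3}n$, the ratio is at most $1+3C\kappa^{1/3}$. If $\kappa n<1$, then $G_n=\mathrm{OPT}$.

*Proof.* Write $N_j=2^j$ and $S^{(t)}=\sum_{j\le J:\,N_j\le t}w_j\hat S_j$. In (1.2), use the final basis of the algorithm together with a column $\mathbf y_t/\|\mathbf y_t\|_2^{1/2}$ for each nonzero $\mathbf y_t$. Such a column and its coefficient together cost $\|\mathbf y_t\|_2$. Hence

$$G_n\le\sum_{t=1}^n\ell_1(\mathbf z_t,S^{(t)})+\frac12\sum_{j=0}^Jw_j\operatorname{Tr}\hat S_j. \tag{5.1}$$

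If $\kappa n<1$, the right side is at most $\sum_th(\mathbf z_t)=\mathrm{OPT}$, which proves the last claim.

Let $\tau_j$ be the value of $\tau$ in Theorem 1 for $N=N_j$, and let $d_j=\sqrt{\kappa n/N_j}$. Then

$$\frac{\sqrt\kappa}{\tau_j}=\max(1,d_j),\qquad\frac25\Big(\frac{N_j}M\Big)^{3/4}\le w_j\le\Big(\frac{N_j}M\Big)^{3/4}.$$

**The samples before time $M$**

Let $j<J$ and $N_j\le t<2N_j$. By monotonicity and Lemma 1,

$$\ell_1(\mathbf z_t,S^{(t)})\le\ell_1(\mathbf z_t,w_j\hat S_j)\le(w_j^{-1}+d_j)\,\ell_{\tau_j}(\mathbf z_t,\hat S_j).$$

Theorem 1 bounds the expectation of the last loss by $169\,\mathrm{OPT}/n$. These samples therefore contribute at most $169\,\mathrm{OPT}$ times

$$\sum_{j<J}\Big(\frac{N_j}{nw_j}+\sqrt{\frac{\kappa N_j}n}\Big)\le\frac{5M}{2n}\sum_{k\ge1}2^{-k/4}+\sqrt{\frac{\kappa M}n}\sum_{k\ge1}2^{-k/2}. \tag{5.2}$$

**The remaining samples and the basis**

Since $\sum_jw_j=1$, convexity gives $\ell_1(\mathbf z_t,S^{(t)})\le\sum_jw_j\ell_1(\mathbf z_t,\hat S_j)$ for $t\ge M$. There are at most $n$ such samples, and each pair $(\mathbf z_t,\hat S_j)$ has the same distribution as $(\mathbf z_n,\hat S_j)$. By Lemma 1 and Theorem 1,

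$$\mathbb E\Big[n\,\ell_1(\mathbf z_n,\hat S_j)+\tfrac12\operatorname{Tr}\hat S_j\Big]\le\max(1,d_j)\big(1+12\min(1,d_j)\big)^2\,\mathrm{OPT}\le(1+169d_j)\,\mathrm{OPT}.$$

Thus these samples and the trace term in (5.1) together contribute at most $\mathrm{OPT}$ times

$$1+169\sum_jw_jd_j\le1+169\sqrt{\frac{\kappa n}M}\sum_{k\ge0}2^{-k/4}. \tag{5.3}$$

Since $M\le n$, the bounds (5.2) and (5.3) prove the first claim. For the stated choice of $M$, we have $M/n\le\kappa^{1/3}$ and $\sqrt{\kappa n/M}\le\sqrt2\,\kappa^{1/3}$. $\square$

## 6 Proof of Theorem 3

**Theorem 3** [Lower bound for every online method] There are absolute constants $c,n_0>0$ with the following property. Suppose that $\kappa n\ge2$ and $\min(n,\lambda^{-2})\ge n_0$. For every online method there is a two-point distribution, supported on $\mathbf 0$ and a unit vector, whose i.i.d. samples give

$$\mathbb E\,G_n\ge(1+c\,\kappa^{1/3})\,\mathbb E\,\mathrm{OPT}.$$

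The bound holds even if only the errors $\mathbf e_t$ are fixed online and $X$ in (1.1) is chosen afterwards.

*Proof.* We use the classical two-hypothesis argument. One direction appears either slightly too rarely or slightly too often for a tie between the sparse and low-rank parts. The method must act before it can tell which.

**The two distributions**

Let $m_0$ be a large absolute constant and $n_0=4m_0$. Define

$$k=\min\big(p,\lfloor1/(m_0\lambda^2)\rfloor\big),\qquad a=\lambda\sqrt k,\qquad m=a^{-2}.$$

If $k=p$, then $m=1/\kappa$. Otherwise $m\le2m_0$. In both cases,

$$m_0\le m\le n/2,\qquad1/m\ge\kappa/(2m_0).$$

Put $n_1=\lfloor nm^{-1/3}/30\rfloor$ and $\beta=n_1/n$. For large $m_0$ we have $m^{-1/3}/60\le\beta\le m^{-1/3}/30$ and $\beta m\ge1$.

Let $\mathbf v$ have $k$ entries equal to $1/\sqrt k$ and all others zero. The samples are $\mathbf z_t=\xi_t\mathbf v$, where the $\xi_t$ are i.i.d. Bernoulli variables with mean

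$$q_\pm=\mu_\pm/n,\qquad\mu_\pm=(1\pm3\beta)m.$$

Write $K=\sum_t\xi_t$. The choices $(X,E)=(0,Z)$ and $(Z,0)$ give $\mathrm{OPT}\le\min(aK,\sqrt K)$. Therefore

$$\mathbb E_-\mathrm{OPT}\le a\mu_-,\qquad\mathbb E_+\mathrm{OPT}\le\sqrt{\mu_+}, \tag{6.1}$$

and both bounds are at most $\sqrt{2m}$.

**A linear lower bound on the cost**

Let $F$ be the objective (1.1) at the method's error matrix $E$, minimized over $X$. By Lemma 3, $G_n\ge F$.

If $\xi_t=1$, let $\theta_t$ be the point of $[0,1]$ nearest to $1-\langle\mathbf v,\mathbf e_t\rangle$. Otherwise let $\theta_t=0$. For every $X$,

$$\tfrac12\|Z-X-E\|_F^2+\tfrac12+\|X\|_*\ge\|Z-E\|_F\ge\|\boldsymbol\theta\|_2.$$

Also $\lambda\|\mathbf e_t\|_1\ge a|\langle\mathbf v,\mathbf e_t\rangle|\ge a(\xi_t-\theta_t)$. Hence

$$F\ge\|\boldsymbol\theta\|_2+a\sum_t(\xi_t-\theta_t)-\tfrac12.$$

Fix either distribution, with mean $q$. Take deterministic weights $\omega_t\in[0,2a]$ such that $q\sum_t\omega_t^2\le1$, and let $Y=\sum_t\omega_t^2\xi_t$. Then $\mathbb EY\le1$ and $\operatorname{Var}Y\le4a^2$. Since $\|\boldsymbol\theta\|_2\le\sqrt K$,

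$$\sum_t\omega_t\theta_t\le\|\boldsymbol\theta\|_2\sqrt Y\le\|\boldsymbol\theta\|_2+\tfrac12\sqrt K\,[Y-1]^+.$$

The last term has expectation at most $\frac12\sqrt{\mathbb EK\cdot\operatorname{Var}Y}\le\sqrt2$. We obtain

$$\mathbb E\,F\ge\sum_t\mathbb E\big[\omega_t\theta_t+a(\xi_t-\theta_t)\big]-2. \tag{6.2}$$

**The cost of the early decisions**

Let $\Theta=\sum_{t\le n_1}\theta_t$ and $D_\pm=\mathbb E_\pm[F-\mathrm{OPT}]$.

Under $q_-$, take $\omega_t=2a$ for $t\le n_1$ and $\omega_t=a$ afterwards. Then $q_-\sum_t\omega_t^2=(1-3\beta)(1+3\beta)\le1$. By (6.1) and (6.2),

$$D_-\ge a\,\mathbb E_-\Theta-2. \tag{6.3}$$

Under $q_+$, take $\omega_t=0$ for $t\le n_1$ and $\omega_t=((1-\beta)\mu_+)^{-1/2}\le a$ afterwards. Then $q_+\sum_t\omega_t^2=1$. For $t>n_1$, the bracket in (6.2) is at least $\omega_t\xi_t$. Thus

$$\mathbb E_+F\ge a\beta\mu_+-a\,\mathbb E_+\Theta+\sqrt{(1-\beta)\mu_+}-2.$$

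Using $a\mu_+\ge\sqrt{\mu_+}\ge\sqrt m$ and $\sqrt{1-\beta}\ge1-\frac23\beta$, we get

$$D_+\ge\tfrac13\beta\sqrt m-a\,\mathbb E_+\Theta-2. \tag{6.4}$$

The variable $\Theta$ depends only on the first $n_1$ samples and the method's own randomness. It lies between $0$ and $\sum_{t\le n_1}\xi_t$, so $\mathbb E_-\Theta^2\le2(\beta m)^2$. Since $q_-(1-q_-)\ge m/(4n)$,

$$\frac{n_1(q_+-q_-)^2}{q_-(1-q_-)}\le144\beta^3m\le\frac{144}{27000}.$$

Lemma 6 now gives $\mathbb E_+\Theta-\mathbb E_-\Theta\le\beta m/9$. Adding (6.3) and (6.4),

$$D_++D_-\ge\tfrac29\beta\sqrt m-4\ge\tfrac15\beta\sqrt m.$$

The last step holds for large $m_0$ because $\beta\sqrt m\ge m^{1/6}/60$.

One of the two distributions therefore has $D\ge\beta\sqrt m/10$. By (6.1), its relative excess is at least $\beta/15\ge m^{-1/3}/900\ge c\,\kappa^{1/3}$. $\square$

## 7 Proof of Theorem 4

**Theorem 4** [Unknown number of samples] Modify Algorithm 1.2 as follows: retrain at every time $N_j=2^j$, call Algorithm 1.1 with horizon $N_j$, and take $w_j=1$. This method does not use $n$. For all $p,n,\lambda$ and every $Z$ presented in random order, it satisfies

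$$\mathbb E\,G_n\le600\,\mathrm{OPT}.$$

*Proof.* Let $\mathrm{OPT}_N$ be the batch optimum of the first $N$ samples, and let $w=\sqrt{N/n}$. Testing the matrix $wS^*$ and using Lemma 1 and (2.2), we find

$$\mathbb E\,\mathrm{OPT}_N\le\frac N{nw}\sum_{i=1}^n\ell(\mathbf z_i,S^*)+\frac w2\operatorname{Tr}S^*=\sqrt{N/n}\ \mathrm{OPT}.$$

For $N_j\le n$, condition on the set of the first $N_j$ samples and apply Theorem 1 with horizon $N_j$. Here $\tau=\sqrt\kappa$, so $\ell_\tau=\ell_1$. This gives

$$\mathbb E\Big[N_j\,\ell_1(\mathbf z_{N_j},\hat S_j)+\tfrac12\operatorname{Tr}\hat S_j\Big]\le169\sqrt{N_j/n}\ \mathrm{OPT}.$$

For $N_j\le t<2N_j$ with $t\le n$, the loss paid is at most $\ell_1(\mathbf z_t,\hat S_j)$. Its expectation is the same as at $t=N_j$. Summing as in (5.1),

$$\mathbb E\,G_n\le169\sum_{N_j\le n}\sqrt{N_j/n}\ \mathrm{OPT}\le\frac{169}{1-2^{-1/2}}\,\mathrm{OPT}\le600\,\mathrm{OPT}.\qquad\square$$

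## 8 Technical Lemmas

**Lemma 3** [Factorization bound, see Recht et al. 2010] For matrices with the same number of columns,
$$\|LR^T\|_*\le\|L\|_F\|R\|_F\le\tfrac12\big(\|L\|_F^2+\|R\|_F^2\big).$$

**Lemma 4** [Minimax theorem, Sion 1958] Let $\mathcal X$ and $\mathcal U$ be nonempty convex subsets of Euclidean spaces, with $\mathcal U$ compact. If $f(\mathbf x,\mathbf u)$ is continuous, convex in $\mathbf x$ and concave in $\mathbf u$, then $\inf_{\mathcal X}\max_{\mathcal U}f=\max_{\mathcal U}\inf_{\mathcal X}f$.

**Lemma 5** [Contraction, Ledoux & Talagrand 1991, in the form of Meir & Zhang 2003] Let $\mathcal X\subset\mathbb R^N$ be bounded, let each $\phi_i:\mathbb R\to\mathbb R$ be $b_i$-Lipschitz, and let $\sigma_i$ be independent uniform signs. Then

$$\mathbb E\sup_{\mathbf x\in\mathcal X}\sum_i\sigma_i\phi_i(x_i)\le\mathbb E\sup_{\mathbf x\in\mathcal X}\sum_i\sigma_ib_ix_i.$$

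**Lemma 6** [Change of measure] Let $\Theta$ be a bounded function of $n_1$ i.i.d. Bernoulli variables and of independent auxiliary randomness. For the two means $q_\pm\in(0,1)$,

$$(\mathbb E_+\Theta-\mathbb E_-\Theta)^2\le\mathbb E_-\Theta^2\cdot\Big(\exp\frac{n_1(q_+-q_-)^2}{q_-(1-q_-)}-1\Big).$$

*Proof.* Apply Cauchy–Schwarz to $\mathbb E_-[\Theta(\Lambda-1)]$, where $\Lambda$ is the likelihood ratio. Its second moment is $\big(1+\frac{(q_+-q_-)^2}{q_-(1-q_-)}\big)^{n_1}$. $\square$

## 9 Comparison with Earlier Methods

**OR-PCA.** Feng et al. (2013) follow the surrogate analysis of Mairal et al. (2010). They compare empirical and expected losses through a Donsker bound, which needs bounded samples and bases and has an unspecified constant. Their last step, from a full-rank stationary point to the batch optimum, does not verify the condition $\|W\|_2\le1$ in equation (8.7) of their supplement. We use none of their convergence statements.

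OR-PCA itself has worst-case ratio at least $\sqrt p$ for every $n\ge p$, with the usual weight and any fixed initial basis. To see this, let every sample equal $s\mathbf 1/\sqrt p$. The residual $\mathbf u_t=\mathbf z_t-L_{t-1}\mathbf r_t-\mathbf e_t$ satisfies $\|\mathbf u_t\|_\infty\le\lambda$ and $\mathbf r_t=L_{t-1}^T\mathbf u_t$. The next basis is a continuous function of $L_{t-1}$ and the pairs $(\mathbf r_i,\mathbf z_i-\mathbf e_i)$, $i\le t$. By induction, each $\mathbf z_t-\mathbf e_t$ stays bounded as $s\to\infty$. Hence $G_n\ge\lambda\|E\|_1=(1-o(1))s\sqrt{pn}$, whereas $\mathrm{OPT}\le s\sqrt n$.

**Other online factorizations.** Shen et al. (2014) and Mardani et al. (2015) give asymptotic results for related surrogates. Lyu (2022) gives rates toward stationarity on compact parameter sets. Narayanamurthy & Vaswani (2018) prove finite-sample subspace recovery under incoherence and conditions on the outliers. Nikolov et al. (2026) factor a matrix online by appending columns, in arbitrary order and within polylogarithmic factors of its $\gamma_2$ norm. Their columns are reproduced exactly, so there is no sparse part to choose. We know of no published finite-sample comparison of (1.2) with (1.1).

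**Random-order optimization.** The dual of (1.1) has the packing constraint $\sum_t\mathbf u_t\mathbf u_t^T\preceq I$, with items of size at most $\kappa$. For packing linear programs with $p$ constraints and small items of this size, the optimal relative loss has order $\sqrt{\kappa\log p}$ (Agrawal et al., 2014; Kesselheim et al., 2014). The present problem differs in both respects: the logarithm disappears and the exponent becomes $1/3$. Theorem 4 is an analogue of the constant random-order ratio for facility location (Meyerson, 2001).

**Bagging.** Larsen (2023) shows that bagging removes a logarithm in PAC learning. Soloff et al. (2024) prove stability of bagging by comparing subsets that contain a sample with subsets that omit it. Theorem 1 makes the same comparison, for truncated tangents of the loss.

## 10 Outliers of Unbounded Size

Very large outliers inflate $\mathrm{OPT}$, which weakens any relative bound. This can be avoided when the scale of the low-rank part is known.

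Suppose that a batch solution satisfies $\max_{i,t}|X^*_{it}|\le\zeta-\lambda$. Let $Z'$ be $Z$ with its entries clipped to $[-\zeta,\zeta]$. Run Algorithm 1.2 on $Z'$ and add $\mathbf z_t-\mathbf z'_t$ to each error $\mathbf e_t$. Then

$$G_n(Z)\le G_n(Z')+\lambda\|Z-Z'\|_1.$$

At every clipped entry, the residuals $Z_{it}-X^*_{it}$ and $Z'_{it}-X^*_{it}$ lie on the same linear piece of the Huber function. Therefore

$$\mathrm{OPT}(Z)\ge\mathrm{OPT}(Z')+\lambda\|Z-Z'\|_1.$$

With $M$ chosen as in Theorem 2, we obtain

$$\mathbb E\,G_n(Z)-\mathrm{OPT}(Z)\le3C\kappa^{1/3}\,\mathrm{OPT}(Z').$$

The right side does not depend on how far the outliers exceed $\zeta$.

**Limitations.** All our bounds concern the expected objective value, not exact recovery, and the constants are not optimized. Algorithm 1.2 solves $O(M^2)$ convex programs and, with the usual weight, stores $O(pM+p^2\log(2M))$ numbers. Taking $M\asymp p/\varepsilon^2$ gives ratio $1+O(\varepsilon)$ for every $n\ge p/\varepsilon^3$, with memory independent of $n$. This is still more than the $O(pr)$ memory of OR-PCA at width $r$. We do not know whether the cube-root rate is attainable with memory of that order when the batch solution has rank $r$.
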